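\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}

\title{Variational Generalization Error in Non-negative Matrix Factorization\\ and Discrete Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Bayes (VB) is a standard method for fitting non-negative matrix factorization (NMF) and other models with hidden variables. In these singular models, exact Bayesian inference has generalization error $\lambda/n+o(1/n)$, where $\lambda$ is the real log canonical threshold. However, no comparable general theorem has been available for VB.
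In this paper, using o-minimal geometry, we prove that the expected variational generalization error is $\mu/n+o(1/n)$ in Poisson--gamma NMF and in all finite Bayesian networks with hidden nodes and Dirichlet priors. No identifiability is assumed. A single convex function determines $\mu$, the limit law of the estimator, and the constant term of the variational free energy.
We then compute this function for $M\times N$ NMF with prior shapes $\phi_U,\phi_V$, and find a phase transition at $\min\{M\phi_U,N\phi_V\}=(M+N)/2$. Above this line, an overparameterized model predicts strictly worse under VB than under exact Bayesian inference. Below it, VB predicts strictly \emph{better} for almost every truth; if a shape is less than $1/2$, this requires the matrix to be large relative to the ranks.
\end{abstract}

\section{Introduction}
\subsection{Variational Inference for Non-negative Matrix Factorization}
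Non-negative matrix factorization (NMF) describes a table of data by a few non-negative rank-one components \cite{Lee}. Cemgil \cite{Cemgil} gave a Bayesian formulation with Poisson observations and gamma priors, together with two algorithms. His Gibbs sampler targets the exact posterior. His variational Bayesian (VB) algorithm replaces the posterior by a product distribution and is much cheaper. The same choice arises in Bayesian networks, hidden Markov models and topic models. To make it, one needs to know what the approximation does to the accuracy of prediction.

\subsection{Learning Theory of Bayesian and Variational Prediction}
These models are singular: many parameters give the same distribution, and they need not form a manifold. For exact Bayesian inference, S.~Watanabe proved that one invariant, the real log canonical threshold (RLCT) $\lambda$, governs both the free energy and the generalization error \cite{WatanabeBook}. It is known for unconstrained matrix factorization \cite{Aoyagi}. For NMF with gamma priors it was bounded by Hayashi \cite{Hayashi}, and the bound was recently improved by Hayashi, Maeda and Esaki \cite{HME}.

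For VB, most results concern the coefficient $\lambda_{vb}$ of $\log n$ in the variational free energy. It has been studied for mixtures \cite{KWmix}, Bayesian networks \cite{KWnet} and NMF \cite{Kohjima}; see \cite{KWalt} for a general viewpoint. This coefficient does not give the generalization error. Nakajima and Watanabe \cite{Nakajima} obtained the latter for linear neural networks, where the VB solution can be found analytically. General concentration theorems \cite{Alquier,ZhangGao} give rates without exact constants, and variational Bernstein--von Mises theorems \cite{WangBlei} concern regular models. Hayashi \cite[Section 4.2]{Hayashi} pointed out that the variational generalization error of NMF is unknown. He also noted that VB lacks an object which, like the zeta function, controls free energy and generalization together.

The closest work is that of Pham, Le and Ho \cite{Pham}, which follows an analysis of a two-component mixture in \cite{Kariya}. They obtain weak limits for VB in overfitted exponential-family mixtures. They find emptying, merging and critical regimes, which are analogous to the three regimes of NMF below. Their theory assumes strong identifiability of the mixing measure. This fails for NMF and for many networks, where even a model of the correct size can have a continuum of different exact fits.

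\subsection{Rest of the Paper}
In this paper, we establish the learning curve of VB for NMF and for a class of discrete latent variable models containing all finite Bayesian networks. The proof does not require a description of the singularities. We then evaluate the learning curve for NMF and compare it with the Bayesian one.

Section 2 sets up the models and the two inference methods. Section 3 states the Main Theorems and outlines their proofs. Section 4 discusses consequences and limitations, and Section 5 concludes. The appendices contain the complete proofs.

\section{Inference Frameworks}
The letter $C$ denotes a positive constant that may change from line to line, and $\asymp$ denotes equality up to such factors. For a non-negative array, $|\cdot|$ is the sum of its entries.

\subsection{Framework of Bayesian Inference}
An observation $X$ is a vector of counts indexed by a finite set $\mathcal X$. Under the model $p(X|\vartheta)$ it has mean $w(\vartheta)$, where $w_x=\sum_y w_{xy}$ is a finite sum over hidden labels $y$. We treat two classes of models, and write $\varphi$ for the prior.

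\emph{NMF.} Here $\vartheta=(U,V)$ is a pair of non-negative matrices of sizes $M\times H$ and $H\times N$, with $x=(i,j)$, $y=k$ and $w_{xy}=u_{ik}v_{kj}$. The hidden variables are independent Poisson counts with means $w_{xy}$, and $X_x$ is their sum over $y$. The entries of $U$ have independent gamma priors with shape $\phi_U$ and rate $\theta_U$. Those of $V$ have shape $\phi_V$ and rate $\theta_V$.

\emph{Tree models.} Take a finite rooted tree in which every internal node has at least two children. Each internal node selects a child according to one of finitely many probability vectors $\vartheta_s$, which may be shared between nodes. These vectors have independent Dirichlet priors with positive parameters $\phi_{si}$. The leaves are labeled by pairs $(x,y)$, and $w_{xy}$ is the probability of reaching $(x,y)$. We observe the indicator vector $X$ of $x$. This class contains all finite Bayesian networks with hidden nodes, hidden Markov models of a fixed sequence length, and latent Dirichlet allocation with the document index included in each observation.

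The data $X_1,\dots,X_n$ are independent with law $q=p(\cdot|\vartheta_0)$. The parameter $\vartheta_0$ may have zero entries, but throughout we assume that $w^0=w(\vartheta_0)$ is strictly positive. Put
\[
S_n=-\frac1n\sum_{t=1}^n\log q(X_t),\quad Y=\sum_{t=1}^nX_t,\quad Z_n=\frac{Y-nw^0}{\sqrt n},\quad
\langle z,h\rangle=\sum_x\frac{z_xh_x}{w^0_x}.
\]
The norm $\|\cdot\|$, gradients, and projections $\Pi$ onto closed convex cones refer to this inner product. Let $\mathcal Z=\R^{\mathcal X}$ for NMF and $\mathcal Z=\{z:\sum_xz_x=0\}$ for tree models. Then $Z_n$ converges in law to a standard Gaussian vector $Z$ of $\mathcal Z$.

The Bayesian generalization error $G_n$ is the Kullback--Leibler (KL) divergence from $q$ to the Bayesian predictive distribution. Singular learning theory \cite{WatanabeBook,WAIC} gives
\begin{equation}\label{eq:bayes}
\E[G_n]=\frac\lambda n+o\Bigl(\frac1n\Bigr),\qquad G_n+W_n-S_n=\frac{2\lambda}n+o_p\Bigl(\frac1n\Bigr),
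\end{equation}
where $W_n$ is the widely applicable information criterion. As in \cite{Hayashi}, the RLCT of NMF is defined with the prior restricted to a compact box. We allow any box $[0,B]^{H(M+N)}$ with $B^2>|w^0|$, so that every positive factorization of $w^0$ can be rescaled into its interior. We use only the volume characterization \cite[Section 7.1]{WatanabeBook}
\begin{equation}\label{eq:volume}
\varphi\{\|UV-w^0\|\le\eps\}=\eps^{2\lambda+o(1)}\qquad(\eps\to0).
\end{equation}

\subsection{Variational Bayesian Algorithm}
VB minimizes the KL divergence to the joint posterior over distributions under which the hidden variables are independent of $\vartheta$. In NMF, $U$ and $V$ are also required to be independent \cite{Cemgil}. The priors are not truncated here.

By conjugacy, the optimal law of $\vartheta$ belongs to a finite-dimensional family $(\rho_\xi)_{\xi\in\Xi}$. In a tree model, $\rho_\xi$ is a product of Dirichlet laws with parameters $a_{si}\ge\phi_{si}$. In NMF it is a product of gamma laws. We parameterize these by their shapes $a_{ik}\ge\phi_U$, $b_{kj}\ge\phi_V$ and their geometric means $\tilde u_{ik},\tilde v_{kj}>0$, where $\tilde u=\exp\E_{\rho_\xi}[\log u]$. Define
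\begin{gather*}
K=\KL(\rho_\xi\|\varphi),\qquad \bar w_x=\E_{\rho_\xi}[w_x],\qquad \tilde w_x=\sum_y\exp\E_{\rho_\xi}[\log w_{xy}],\qquad \ell_x=w^0_x\log\frac{\tilde w_x}{w^0_x},\\
D=\sum_x(\tilde w_x-w^0_x-\ell_x),\qquad J=\sum_x(\bar w_x-\tilde w_x),\qquad g=D+J.
\end{gather*}
The terms of $D$ and $J$ are non-negative. The function $D$ measures lack of fit, and $J$ measures the spread of $\rho_\xi$. Optimizing the law of the hidden variables gives the variational free energy
\begin{equation}\label{eq:objective}
\overline F_n=nS_n+\min_{\xi\in\Xi}\mathcal E_n(\xi,Z_n),\qquad
\mathcal E_n(\xi,z)=K(\xi)+ng(\xi)-\sqrt n\,\langle z,\ell(\xi)\rangle .
\end{equation}

The VB updates do not increase the objective. After two sweeps, the shapes and Dirichlet parameters are at most $C(1+|Y|)$, and the gamma rates lie in $[1/C,Cn(1+|Y|)]$. Hence the minimum is attained. Every minimizer is a fixed point of the updates and so obeys these bounds. Let $\hat\xi_n$ be any minimizer.

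\begin{defi}[\bf Variational generalization error]
Put $p_\xi(X)=\E_{\rho_\xi}[p(X|\vartheta)]$ and $G(\xi)=\KL(q\|p_\xi)$. The variational generalization error is $\overline G_n=G(\hat\xi_n)$. We also define the statistic
\[
\overline W_n=\frac1n\bigl\{\overline F_n-K(\hat\xi_n)\bigr\}+J(\hat\xi_n),
\]
which can be computed from the output of VB without knowing $q$.
\end{defi}

\section{Main Theorems and Proof}
\subsection{Main Theorems}
The first theorem is the variational counterpart of \eqref{eq:bayes}.

\begin{thm}\label{thm:main}
Consider NMF or a tree model with arbitrary hyperparameters. There is a constant $\lambda_{vb}$ such that
\[
f(z)=\lim_{n\to\infty}\Bigl\{\lambda_{vb}\log n-\inf_{\xi\in\Xi}\mathcal E_n(\xi,z)\Bigr\}
\]
exists and is finite for every $z\in\mathcal Z$. The function $f$ is convex, hence differentiable almost everywhere. For every choice of the minimizers $\hat\xi_n$,
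\begin{gather}
\overline F_n=nS_n+\lambda_{vb}\log n-f(Z_n)+o_p(1),\label{eq:F}\\
\Bigl(Z_n,\ \sqrt n\,(\bar w(\hat\xi_n)-w^0),\ n\overline G_n\Bigr)\longrightarrow\Bigl(Z,\ \nabla f(Z),\ \tfrac12\|\nabla f(Z)\|^2\Bigr)\quad\text{in law},\label{eq:law}\\
\E[\overline G_n]=\frac\mu n+o\Bigl(\frac1n\Bigr),\qquad \mu=\frac12\E\|\nabla f(Z)\|^2<\infty,\label{eq:mean}\\
\overline G_n+\overline W_n-S_n=\frac{2\lambda_{vb}}n+o_p\Bigl(\frac1n\Bigr).\label{eq:state}
\end{gather}
\end{thm}

The remaining results concern NMF. As in \cite{Hayashi}, let $w^0=U_0V_0$, where $U_0$ and $V_0$ are strictly positive with inner dimension $1\le H_0\le\min\{H,M,N\}$. ``Almost every truth'' refers to Lebesgue measure on these pairs. Put
\[
\kappa=\min\{M\phi_U,N\phi_V\},\qquad \kappa_c=\frac{M+N}2 .
\]
When $\kappa<\kappa_c$, we use the condition
\begin{equation}\label{eq:size}
\min\{\phi_U,\phi_V\}\ge\tfrac12\qquad\text{or}\qquad\min\{M,N\}\ge(2H+1)H_0 .
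\end{equation}
When $\kappa\ge\kappa_c$, both shapes exceed $1/2$, and we need the following objects.

\begin{defi}[\bf Cost and cone of a decomposition]
Let $\kappa\ge\kappa_c$. For $c>0$ and strictly positive probability vectors $\alpha\in\R^M$, $\beta\in\R^N$, put
\begin{align*}
\omega(c)&=\min_{\sigma_1,\sigma_2>0,\ \sigma_1\sigma_2=c}\bigl\{\theta_U\sigma_1+\theta_V\sigma_2-(M\phi_U-\kappa_c)\log\sigma_1-(N\phi_V-\kappa_c)\log\sigma_2\bigr\},\\
R(c,\alpha,\beta)&=C_0+\omega(c)-(\phi_U-\tfrac12)\sum_i\log\alpha_i-(\phi_V-\tfrac12)\sum_j\log\beta_j,
\end{align*}
where $C_0=M\log(\Gamma(\phi_U)\theta_U^{-\phi_U})+N\log(\Gamma(\phi_V)\theta_V^{-\phi_V})-\kappa_c\log2\pi$. Set $\omega(0)=\lim_{c\downarrow0}\omega(c)$. This is $+\infty$ if $\kappa>\kappa_c$. It is finite if $\kappa=\kappa_c$, because $\omega$ is then increasing and bounded below.

Let $\mathcal S$ be the set of $\tau=(c_k,\alpha_k,\beta_k)_{k=1}^H$ with $c_k\ge0$ and $\sum_kc_k\alpha_k\beta_k^T=w^0$. Put $R(\tau)=\sum_kR(c_k,\alpha_k,\beta_k)$ and
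\[
\mathcal C(\tau)=\Bigl\{\sum_{k:\,c_k>0}(x_k\beta_k^T+\alpha_ky_k^T)+\sum_{k:\,c_k=0}t_k\alpha_k\beta_k^T\ :\ x_k\in\R^M,\ y_k\in\R^N,\ t_k\ge0\Bigr\}.
\]
\end{defi}

\begin{thm}\label{thm:nmf}
{\rm(a)} Suppose that $\kappa<\kappa_c$ and \eqref{eq:size} holds. Let $\mathcal T=\{AV_0+U_0B\}$ be the tangent space at $w^0$ to the matrices of rank $H_0$. For almost every truth,
\[
f(z)=f(0)+\frac12\|\Pi_{\mathcal T}z\|^2,\qquad \mu=\frac{H_0(M+N-H_0)}2 .
\]
If $\phi_U,\phi_V>1/2$, this holds for every truth with $\rank w^0=H_0$.

{\rm(b)} Suppose that $\kappa\ge\kappa_c$. For every truth, $\lambda_{vb}=H\kappa_c$ and
\begin{equation}\label{eq:dense}
f(z)=\sup_{\tau\in\mathcal S}\Bigl\{\frac12\|\Pi_{\mathcal C(\tau)}z\|^2-R(\tau)\Bigr\}.
\end{equation}
\end{thm}

In case (a), the redundant components add nothing to the leading term of the generalization error. In case (b), they can be used to fit the noise. This difference decides the comparison with exact Bayesian inference.

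\begin{thm}\label{thm:compare}
Let $H_0<H<\min\{M,N\}$, and let $\lambda$ be the RLCT for the same hyperparameters.

{\rm(a)} If $\kappa<\kappa_c$ and \eqref{eq:size} holds, then $\mu<\lambda$ for almost every truth.

{\rm(b)} If $\kappa>\kappa_c$, then $\mu>\lambda$ for every truth.
\end{thm}

The next example shows the size of the jump at the critical line.

\begin{prop}\label{prop:flat}
Suppose that all entries of $w^0$ are equal, $H\le\min\{M,N\}$ and $\kappa\ge\kappa_c$. Let $s_1\ge s_2\ge\cdots$ be the singular values of an $(M-1)\times(N-1)$ matrix with independent standard normal entries. Then
\[
\mu=\frac{M+N-1}2+\frac12\sum_{k=1}^{H-1}\E[s_k^2].
\]
\end{prop}

\subsection{Lemmas and Sketches of Proofs for Main Theorems}
The lemmas are proved in Appendix~\ref{app:lem}. In deterministic statements, $n$ is a real variable. The first three lemmas apply to both classes of models.

\begin{lem}\label{lem:tame}
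There are semialgebraic functions $d,L\ge0$ on $\Xi$, and a product $\mathcal M\ge1/C$ of real powers of positive semialgebraic functions, such that
\[
L/C-C\le K-\log\mathcal M\le C(L+1),\qquad g\ge d/C,\qquad g\le Cd\ \text{ whenever }d\le1/C.
\]
Moreover, $\inf_\Xi(nd+L)\le C$ for all $n\ge1$.
\end{lem}

\begin{lem}\label{lem:bounded}
There is a constant $\lambda_{vb}$ such that $\inf_\Xi(K+ng)=\lambda_{vb}\log n+O(1)$ as $n\to\infty$.
\end{lem}

\begin{lem}\label{lem:pred}
We have $G\le g$ on $\Xi$. If $ng(\xi_n)=O(1)$ and $\sqrt n\,\ell(\xi_n)\to h$, then $\sqrt n(\tilde w(\xi_n)-w^0)$ and $\sqrt n(\bar w(\xi_n)-w^0)$ tend to $h$, and $nD(\xi_n)$ and $nG(\xi_n)$ tend to $\|h\|^2/2$.
\end{lem}

In NMF, $K+nJ=\sum_{k=1}^HP_{n,k}$, where $P_{n,k}$ collects the terms belonging to the $k$th column of $U$ and the $k$th row of $V$. We write $(\tilde u_{ik}\tilde v_{kj})_{ij}=c_k\alpha_k\beta_k^T$ with probability vectors $\alpha_k,\beta_k$, so that $\tilde w=\sum_kc_k\alpha_k\beta_k^T$. The index $k$ is omitted in the next lemma.

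\begin{lem}\label{lem:cost}
{\rm(a)} For all hyperparameters,
\[
P_n\ge-\kappa\log c+\sum_i\bigl\{\tfrac12\log(1+nc\alpha_i)-\phi_U\log\alpha_i\bigr\}+\sum_j\bigl\{\tfrac12\log(1+nc\beta_j)-\phi_V\log\beta_j\bigr\}-C.
\]
{\rm(b)} If $\kappa\ge\kappa_c$, then $P_n\ge\kappa_c\log n+R(c,\alpha,\beta)$. Along any sequence of triples $(c,\alpha,\beta)$ with $nc\to\infty$ and $R(c,\alpha,\beta)$ bounded, the remaining variational parameters can be chosen so that equality holds up to $o(1)$.
\end{lem}

\begin{lem}\label{lem:correct}
Let $A,B$ be bounded real matrices of fixed sizes with $AB=w^0+O(\eps)$ as $\eps\to0$. There are real matrices $A',B'$ with
\[
A'B'=w^0,\qquad A-A',\ B-B'=O(\eps^{1/2}),\qquad (A-A')(B-B')=O(\eps^{3/2}).
\]
\end{lem}

\begin{lem}\label{lem:count}
Suppose that the entries of $(U_0,V_0)$ are algebraically independent over $\mathbb Q$, and put $r=H_0$. Let $w^0=UV$ be a non-negative factorization with $H'>r$ components, none of which vanishes. Let $n_U,n_V$ be the numbers of non-zero entries of $U,V$. Then $n_U-rM\ge-H'r$ and $n_V-rN\ge-H'r$. In addition,
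\[
n_U-rM>M-(H'+1)r\qquad\text{or}\qquad n_V-rN>N-(H'+1)r.
\]
\end{lem}

\begin{proof}[Sketch of Proof of Theorem~\ref{thm:main}]
Comparing Lemma~\ref{lem:bounded} at constant multiples of $n$ shows that minimizers have $g=O(1/n)$, with no logarithmic loss. The centered minimum of $\mathcal E_n(\cdot,z)$ is bounded and definable in an o-minimal structure, so it converges. It is convex in $z$ and in the weight given to $g$, so its derivatives converge too. This last step is the device known in statistical mechanics as Griffiths' lemma. The derivative in $z$ gives the estimator, and the other derivative gives \eqref{eq:state}. See Appendix~\ref{app:main}.
\end{proof}

\begin{proof}[Sketch of Proofs of Theorems~\ref{thm:nmf} and \ref{thm:compare}]
A strictly positive component costs $\kappa_c\log n$, and a component that is switched off costs $\kappa\log n$. If $\kappa<\kappa_c$, extra components can pay for themselves only by creating zero entries, and Lemma~\ref{lem:count} shows that they cannot create enough. If $\kappa\ge\kappa_c$, Lemma~\ref{lem:correct} moves a near-minimizer to an exact decomposition with almost the same cost, around which the product is effectively linear. Both comparisons with $\lambda$ follow from \eqref{eq:volume}. See Appendix~\ref{app:nmf}.
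\end{proof}

\section{Discussion}
We comment on the relation to the free energy, on the critical line, and on the scope of the results.

\subsection{Free Energy and Generalization Error}
The function $f$ provides the common object asked for in \cite{Hayashi}. Its value enters the free energy, and its gradient gives the generalization error. Taking expectations in \eqref{eq:limits} below yields
\[
\mu=\lambda_{vb}+\frac12\E\langle Z,\nabla f(Z)\rangle-\lim_{n\to\infty}n\E[J(\hat\xi_n)].
\]
The second term measures how the fit responds to the noise. The third measures the spread of the variational posterior. Thus $\mu=\lambda_{vb}$ exactly when these two agree.

Wei and Lau \cite{WeiLau} discuss the possible orderings of $\lambda$, $\lambda_{vb}$ and $\mu$. Both extremes occur in NMF. Theorem~\ref{thm:compare}(a) gives $\mu<\lambda$. In Proposition~\ref{prop:flat} with $M=N\to\infty$ and $H\ge2$ fixed, we have $\E[s_k^2]\sim4N$. Each redundant component then adds about $2N$ to $\mu$ and only $N$ to $\lambda_{vb}$, so $\mu>\lambda_{vb}$.

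\subsection{Location of the Critical Line}
The formula of \cite{Kohjima}, as quoted in \cite[Theorem 2.1]{Hayashi}, charges $\min\{M\phi_U+N\phi_V,\kappa_c\}\log n$ for each redundant component. It therefore places the transition at $M\phi_U+N\phi_V=\kappa_c$. However, a component can be switched off by shrinking only one of its two factors. The trial distribution in Appendix~\ref{app:nmf} does this and gives
\[
\lambda_{vb}\le H_0\kappa_c+(H-H_0)\kappa .
\]
For $\kappa<\kappa_c$ and $H>H_0$, this is smaller than the quoted value, which therefore cannot describe the global minimum. We have not used that formula. For exponential priors, $\phi_U=\phi_V=1$, square matrices lie on the critical line $\kappa=\kappa_c$ and all other matrices lie below it.

\subsection{Scope of the Results}
The theorems concern global minimizers; we do not show that coordinate descent finds one. The truth and the matrix sizes are fixed as $n\to\infty$. In particular, Theorem~\ref{thm:compare}(a) does not assert uniform superiority, since discarding components may be harmful when a true component is very weak. If $\kappa<\kappa_c$ and \eqref{eq:size} fails, Theorem~\ref{thm:main} still applies, but we have not evaluated $\mu$. On the critical line, $\mu$ is determined by \eqref{eq:dense}, but we make no general claim about the sign of $\mu-\lambda$.

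\section{Conclusion}
We proved that VB has a learning curve $\mu/n$, a limit law, and an analogue of the Bayesian relation between generalization and training errors. These results hold for NMF and for tree models with arbitrary singularities. In NMF, the prior shapes determine whether VB predicts better or worse than the posterior it approximates. Remaining problems are to evaluate $f$ for other models, to treat local minima, and to let the matrix sizes grow with $n$.

\appendix
\section{Proofs of the Lemmas}\label{app:lem}
We use cell decomposition and the monotonicity theorem for o-minimal structures \cite{vdD}, together with the following results.
\begin{itemize}
\item[(O1)] There is an o-minimal expansion of the real field in which $\exp$ and $\Gamma|_{(0,\infty)}$ are definable \cite{DSgamma}.
\item[(O2)] The real field with all real power functions is o-minimal and polynomially bounded. Each definable function of one variable $n$ is eventually zero or is asymptotic to a non-zero multiple of a real power of $n$ \cite{Miller}.
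\item[(O3)] If $m(n,t)$ is definable in a polynomially bounded o-minimal structure, its domain is covered by finitely many definable sets on each of which $m(n,t)=A(n)|t-\zeta(n)|^{e}u(n,t)$. Here $e\in\R$, the functions $A,\zeta,u$ are definable, and $|u-1|<1/2$ \cite{DSprep}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
Let $\psi=\Gamma'/\Gamma$, $\gamma(a)=ae^{-\psi(a)}>1$ and $\eta(a)=a\psi(a)-\log\Gamma(a)-a$. By Stirling's formula, for $a$ bounded away from zero,
\begin{equation}\label{eq:stirling}
\gamma(a)=1+\frac1{2a}+O(a^{-2}),\qquad \gamma(a)-1\asymp\frac1a,\qquad \eta(a)=\frac12\log\frac a{2\pi e}+O(a^{-1}).
\end{equation}

Consider NMF first. A gamma law with shape $a$ and geometric mean $\tilde u$ has mean $\tilde u\gamma(a)$. Its KL divergence to the gamma law with shape $\phi$ and rate $\theta$ is
\begin{equation}\label{eq:KL}
\eta(a)-\phi\log\tilde u+\theta\tilde u\gamma(a)+\log(\Gamma(\phi)\theta^{-\phi}).
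\end{equation}
The bounds on $K$ therefore hold with $\mathcal M=\prod a^{1/2}(1+1/\tilde u)^\phi$ and $L=\sum\tilde u$, where the product and the sum run over the entries of both matrices. Also,
\begin{equation}\label{eq:J}
J=\sum_{i,j,k}\tilde u_{ik}\tilde v_{kj}\{\gamma(a_{ik})\gamma(b_{kj})-1\}\asymp J^*:=\sum_{i,j,k}\tilde u_{ik}\tilde v_{kj}(a_{ik}^{-1}+b_{kj}^{-1}).
\end{equation}
Put $w^*=\tilde w$, which is a polynomial in $\xi$.

For a tree model, put $A_s=\sum_ia_{si}$. Stirling's formula gives $K=\log\mathcal M+O(1)$ with
\[
\mathcal M=\prod_s\Bigl(A_s^{\sum_i\phi_{si}-1/2}\prod_ia_{si}^{1/2-\phi_{si}}\Bigr).
\]
We take $L=0$, and $\mathcal M\ge1/C$ because $K\ge0$. The mean of $\vartheta_{si}$ is $\bar\vartheta_{si}=a_{si}/A_s$. Its geometric mean is $\tilde\vartheta_{si}=\bar\vartheta_{si}\gamma(A_s)/\gamma(a_{si})\asymp\bar\vartheta_{si}$. Since $-(\log\gamma)'(a)=\psi'(a)-1/a\asymp a^{-2}$,
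\[
1-\sum_i\tilde\vartheta_{si}\asymp\sum_i\frac{a_{si}}{A_s}\Bigl(\frac1{a_{si}}-\frac1{A_s}\Bigr)\asymp\frac1{A_s}.
\]
Let $s(\nu)$ index the vector used at the internal node $\nu$. Telescoping over the tree gives
\[
J=1-|\tilde w|=\sum_\nu\Bigl(1-\sum_i\tilde\vartheta_{s(\nu)i}\Bigr)\prod_{\text{path to }\nu}\tilde\vartheta\ \asymp\ J^*:=\sum_\nu A_{s(\nu)}^{-1}\prod_{\text{path to }\nu}\bar\vartheta .
\]
Put $w^*=\bar w$. This is a rational function of $\xi$, by the formula for Dirichlet moments.

In both cases define $d=\sum_x(\sqrt{w^*_x}-\sqrt{w^0_x})^2+J^*$. We have $\sum_x(\sqrt{\bar w_x}-\sqrt{\tilde w_x})^2\le J$. Moreover, $e^t-1-t\ge(e^{t/2}-1)^2$ for all $t$, and the reverse inequality holds up to a constant for small $|t|$. These facts give both comparisons between $g$ and $d$.

Finally, take $a_{si}=\phi_{si}+n(\vartheta_0)_{si}$ in a tree model. In NMF, take the shapes to be the prior shapes plus $n$, and the geometric means to be the entries of $\vartheta_0$ plus $1/n$. Then $d=O(1/n)$ and $L=O(1)$.
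\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Put $Q_n=nd+L$ and $m(n,t)=\inf\{\mathcal M(\xi):Q_n(\xi)\le t\}$. By Lemma~\ref{lem:tame}, this is finite and at least $1/C$ for $n\ge1$ and all $t$ above a fixed constant. It is definable in the structure of (O2).

Apply (O3) and take a compatible cell decomposition. For large $n$, the cells are separated by the graphs of finitely many definable functions of $n$. By (O2), there is $\delta>0$ such that each of these functions, and each center $\zeta$, is either eventually bounded or eventually exceeds $n^{2\delta}$ in absolute value. Hence, for large $n_0$ and $t_0$, the region $\{n\ge n_0,\ t_0\le t\le n^\delta\}$ lies in one cell. On this region $|t-\zeta(n)|$ is comparable either to $t$ or to a power of $n$. Therefore, for some real $\lambda_{vb}$ and $e$,
\[
m(n,t)\asymp n^{\lambda_{vb}}t^{e}\qquad(n\ge n_0,\ t_0\le t\le n^\delta).
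\]

Choose $\xi$ with $Q_n\le t_0$ and $\mathcal M\le2m(n,t_0)$. Lemma~\ref{lem:tame} gives $K+ng\le\lambda_{vb}\log n+C$ at this point, for large $n$.

Conversely, for arbitrary $\xi$ put $t=\max\{t_0,Q_n(\xi)\}$. Then $K+ng\ge\log\mathcal M+t/C-C$. If $t\le n^\delta$, this is at least $\lambda_{vb}\log n+e\log t+t/C-C$, and $e\log t+t/C$ is bounded below. If $t>n^\delta$, it is at least $n^\delta/C-C$. In both cases $K+ng\ge\lambda_{vb}\log n-C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
Apply Jensen's inequality to each term in the sum of the complete likelihood over the hidden variables. This gives
\[
\log\frac{p_\xi(X)}{q(X)}\ge\sum_x\Bigl\{X_x\log\frac{\tilde w_x}{w^0_x}-\bar w_x+w^0_x\Bigr\}.
\]
Averaging over $q$ yields $G\le g$. The limits for $\tilde w$, $\bar w$ and $D$ follow from Taylor's formula and $J=O(1/n)$. In a tree model $p_\xi=\bar w$, so the limit for $G$ follows as well.

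In NMF, write $\rho=\rho_{\xi_n}$. A gamma variable with mean one and shape $a\ge1/C$ is within $Ca^{-1/2}$ of $1$ in $L^4$. The products $\tilde u_{ik}\tilde v_{kj}$ are bounded, so \eqref{eq:J} gives $\E_\rho\|w-\bar w\|^4\le CJ^2$. Thus $\E_\rho\|w-w^0\|^4=O(n^{-2})$. The event $\Omega=\{w^0/2\le w\le2w^0\}$ therefore has probability $1-O(n^{-2})$.

Let $p_\Omega$ be the predictive distribution of $\rho(\cdot|\Omega)$, and put $\delta_n=p_\Omega/q-1$. Expanding the Poisson likelihood ratio on $\Omega$ gives
\[
\delta_n(X)=\langle X-w^0,\bar w-w^0\rangle+O(e^{C|X|}/n),\qquad 1+\delta_n(X)\ge e^{-C(1+|X|)} .
\]
Since $0\le\delta-\log(1+\delta)\le\delta^2/(1+\delta)$, dominated convergence yields
\[
n\KL(q\|p_\Omega)=n\E_q[\delta_n-\log(1+\delta_n)]\to\tfrac12\E_q\langle X-w^0,h\rangle^2=\tfrac12\|h\|^2 .
\]
The inequality $p_{\xi_n}\ge\rho(\Omega)p_\Omega$ now gives $\limsup nG\le\|h\|^2/2$. For each fixed $X$ we have $p_{\xi_n}(X)=p_\Omega(X)+O(n^{-2})$. Fatou's lemma, applied to the same non-negative integrand with $p_{\xi_n}$ in place of $p_\Omega$, gives the matching lower bound.
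\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
For $t>0$, the divergence \eqref{eq:KL} with $\tilde u=1$, $\phi=t+1/2$ and $\theta=t$ is non-negative. Also $\Gamma(t+1/2)\le\sqrt{2\pi}\,t^te^{-t}$, since the ratio of the two sides is increasing, by $\psi(t+1/2)>\log t$, and tends to $1$. Combining these facts,
\begin{equation}\label{eq:scalar}
\eta(a)+t\{\gamma(a)-1\}\ge\frac12\log\frac t{2\pi}\qquad(a,t>0).
\end{equation}
For $a\ge1/C$, the left side is also bounded below. It is then at least $\frac12\log(1+t)-C$.

Write $\tilde u=\sigma_1\alpha$ and $\tilde v=\sigma_2\beta$ with $\sigma_1\sigma_2=c$. Use \eqref{eq:KL} and \eqref{eq:J}, together with $\gamma\ge1$ and $\gamma(a)\gamma(b)-1\ge(\gamma(a)-1)+(\gamma(b)-1)$. We obtain
\begin{align*}
P_n\ge{}&\sum_i\{\eta(a_i)+nc\alpha_i(\gamma(a_i)-1)-\phi_U\log(\sigma_1\alpha_i)\}+\theta_U\sigma_1\\
&+\sum_j\{\eta(b_j)+nc\beta_j(\gamma(b_j)-1)-\phi_V\log(\sigma_2\beta_j)\}+\theta_V\sigma_2+C_0+\kappa_c\log2\pi .
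\end{align*}
Part (a) follows because $\theta_U\sigma_1-M\phi_U\log\sigma_1\ge-\kappa\log\sigma_1-C$, and similarly for $\sigma_2$. The inequality in (b) follows from \eqref{eq:scalar}.

For the last assertion, let $\sigma_1,\sigma_2$ attain $\omega(c)$, and take $a_i=nc\alpha_i$ and $b_j=nc\beta_j$. Boundedness of $R$ keeps $\sigma_1,\sigma_2$ bounded above and $\alpha,\beta$ bounded away from zero. Hence all shapes tend to infinity. By \eqref{eq:stirling}, each inequality used for (b) loses only $O(1/(nc))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
After fixed changes of basis, $w^0=\mathrm{diag}(I_r,0)$. Split $A$ into row blocks $A_1,A_2$ and $B$ into column blocks $B_1,B_2$ accordingly. Put
\[
A_1'=(A_1B_1)^{-1}A_1,\qquad B_1'=B_1,\qquad \hat A_2=A_2-A_2B_1A_1',\qquad \hat B_2=B_2-B_1A_1'B_2 .
\]
These are changes of size $O(\eps)$. They give $A_1'B_1=I_r$, $\hat A_2B_1=0$, $A_1'\hat B_2=0$ and $\hat A_2\hat B_2=O(\eps)$.

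The inner space is $\operatorname{im}B_1\oplus\ker A_1'$, and the associated projections are bounded. Define $P$ to be zero on $\operatorname{im}B_1$. On $\ker A_1'$, let $P$ be the orthogonal projection onto the span of the right singular vectors of $\hat A_2|_{\ker A_1'}$ with singular value at most $\eps^{1/2}$, including its kernel. Then $P$ is a bounded idempotent and $\hat A_2P=O(\eps^{1/2})$. The columns of $\hat B_2$ lie in $\ker A_1'$, so $\hat A_2\hat B_2=O(\eps)$ implies $(I-P)\hat B_2=O(\eps^{1/2})$.

Set $A_2'=\hat A_2(I-P)$ and $B_2'=P\hat B_2$. Then $A'B'=w^0$. The two corrections of size $\eps^{1/2}$ have product $\hat A_2P(I-P)\hat B_2=0$. All other terms of $(A-A')(B-B')$ are $O(\eps^{3/2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Write $V=EV_0+V_1$, where the rows of $V_1$ lie in a complement of the row space of $V_0$. Then $UE=U_0$ and $UV_1=0$. Let $\mathcal D_V$ be the set of $k$ for which the $k$th row of $V$ lies in the row space of $V_0$. Some linear combination $e$ of the columns of $V_1$ has $e_k\ne0$ exactly for $k\notin\mathcal D_V$, and it satisfies $Ue=0$.

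Every row of the $H'\times(r+1)$ matrix $(E,e)$ is non-zero. For the purpose of counting, rescale each row so that it contains an entry $1$, and rescale the columns of $U$ inversely. The entries of $(E,e)$ then have transcendence degree at most $H'r$. Let $I$ be the set of rows of $U$ supported in $\mathcal D_V$. In each other row, $Ue=0$ expresses one non-zero entry rationally in terms of $e$ and the remaining entries. Since $U_0=UE$ has transcendence degree $rM$,
\[
rM\le H'r+n_U-(M-\#I).
\]
Symmetrically, define $\mathcal D_U$, and let $I'$ be the set of columns of $V$ supported in $\mathcal D_U$. Then $rN\le H'r+n_V-(N-\#I')$. This proves the first assertion. It also proves the second unless $\#I\ge r$ and $\#I'\ge r$.

In that remaining case, return to the unscaled factorization. All $r\times r$ minors of $U_0$ are non-zero, so a non-zero vector in its column space has at most $r-1$ zeros. If $k\in\mathcal D_U\setminus\mathcal D_V$, the $k$th column of $U$ is such a vector and vanishes on $I$, which is impossible. By symmetry, $\mathcal D_U=\mathcal D_V$. The sum of the components in this set agrees with $w^0$ on the rows $I$, and its columns lie in the column space of $U_0$. It therefore equals $w^0$. By non-negativity there are no other components. Hence $n_U\ge(r+1)(M-r+1)=rM+M-r^2+1$, which suffices.
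\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Step 1: localization.} For $t\ge-1$,
\[
\sup_v\{tv-(e^v-1-v)\}=(1+t)\log(1+t)-t\le t^2.
\]
Apply this in each cell with $v=\log(\tilde w_x/w^0_x)$ and $t=\pm2z_x/(w^0_x\sqrt n)$. For $\|z\|\le\sqrt n/C$, we obtain $\sqrt n|\langle z,\ell\rangle|\le nD/2+2\|z\|^2$. Hence
\[
K+\tfrac n2g-2\|z\|^2\le\mathcal E_n(\cdot,z)\le K+\tfrac{3n}2g+2\|z\|^2 .
\]
Put $f_n(z)=\lambda_{vb}\log n-\inf_\xi\mathcal E_n(\xi,z)$. Lemma~\ref{lem:bounded} at $n/2$ and $3n/2$ gives $|f_n(z)|\le C+2\|z\|^2$ for large $n$. The same lemma at $n/4$ gives $K+\frac n2g\ge\lambda_{vb}\log n+\frac n4g-C$. Therefore every $\xi$ whose objective is within $1$ of the infimum satisfies
\begin{equation}\label{eq:local}
ng(\xi)\le C(1+\|z\|^2).
\end{equation}

\emph{Step 2: existence of $f$.} Derivatives and infima preserve definability. Thus $K$, $g$, $\ell$, and the function $n\mapsto f_n(z)$ for each fixed $z$, are definable in the structure of (O1). The last function is eventually monotone and bounded, so it has a finite limit $f(z)$.

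For $s>0$, consider
\[
\Psi_n(s,z)=\sup_\xi\bigl\{\lambda_{vb}\log n-K-sng+\sqrt n\langle z,\ell\rangle\bigr\}=f_{sn}(z/\sqrt s)-\lambda_{vb}\log s .
\]
This is a supremum of affine functions of $(s,z)$, hence convex. It is finite on each compact subset of $(0,\infty)\times\mathcal Z$ for large $n$, and it converges pointwise to $\Psi(s,z)=f(z/\sqrt s)-\lambda_{vb}\log s$. By \cite[Theorem 10.8]{Rockafellar}, $\Psi$ is convex and the convergence is locally uniform. Taking $s=1$ proves \eqref{eq:F}.

\emph{Step 3: convergence of minimizers.} Let $z_n\to z$, where $f$ is differentiable at $z$. Suppose that $\xi_n$ minimizes $\mathcal E_n(\cdot,z_n)$ up to $o(1)$. For all $(s,z')$,
\[
\Psi_n(s,z')\ge\Psi_n(1,z_n)-(s-1)\,ng(\xi_n)+\langle z'-z_n,\sqrt n\,\ell(\xi_n)\rangle-o(1).
\]
The vectors $(-ng(\xi_n),\sqrt n\,\Pi_{\mathcal Z}\ell(\xi_n))$ are bounded by \eqref{eq:local}. Every cluster point is therefore a subgradient of $\Psi$ at $(1,z)$, and so equals the gradient. In a tree model, $\ell-\Pi_{\mathcal Z}\ell=-g\,w^0=O(1/n)$, so the projection can be omitted. With $h=\nabla f(z)$, we conclude from this and Lemma~\ref{lem:pred} that
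\begin{equation}\label{eq:limits}
\sqrt n\,\ell\to h,\qquad ng\to\lambda_{vb}+\tfrac12\langle z,h\rangle,\qquad nG\to\tfrac12\|h\|^2,\qquad nJ\to\lambda_{vb}+\tfrac12\langle z,h\rangle-\tfrac12\|h\|^2
\end{equation}
along $\xi_n$. In particular, $nG+ng-\sqrt n\langle z_n,\ell\rangle+nJ\to2\lambda_{vb}$.

\emph{Step 4: random data.} By Skorokhod's representation theorem, we may assume that $Z_n\to Z$ almost surely. The convex function $f$ is almost surely differentiable at $Z$, and Step 3 applies to every sequence of minimizers. This proves \eqref{eq:law}. It also proves \eqref{eq:state}, because \eqref{eq:objective} gives $n(\overline W_n-S_n)=ng-\sqrt n\langle Z_n,\ell\rangle+nJ$ at $\hat\xi_n$.

On the event $\|Z_n\|\le\sqrt n/C$, the bound \eqref{eq:local} applies to $\hat\xi_n$. The complementary event has exponentially small probability. On it, the fixed-point bounds of Section 2.2 give $g(\hat\xi_n)\le C(n+|Y|)^2$. Since $\sup_n\E\|Z_n\|^4<\infty$, the variables $ng(\hat\xi_n)$ are bounded in $L^2$. Hence $n\overline G_n$ and $nJ(\hat\xi_n)$ are uniformly integrable, and \eqref{eq:mean} follows.
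\end{proof}

\section{Proofs of Theorems~\ref{thm:nmf} and \ref{thm:compare} and Proposition~\ref{prop:flat}}\label{app:nmf}
Whenever $\sqrt n(\tilde w(\xi_n)-w^0)\to h$, Taylor's formula gives
\begin{equation}\label{eq:split}
\mathcal E_n(\xi_n,z)=\sum_kP_{n,k}+\tfrac12\|h\|^2-\langle z,h\rangle+o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nmf}(a)]
Put $r=H_0$. For almost every truth, the entries of $(U_0,V_0)$ are algebraically independent and the following property holds.
\begin{itemize}
\item[(T)] At every factorization of $w^0$ with inner dimension $r$, the product, as a function of the non-zero entries alone, is a submersion to the manifold of rank-$r$ matrices.
\end{itemize}
Indeed, for each of the finitely many zero patterns, the critical values form a null set by Sard's theorem. The preimage of a null set under the submersion $(U_0,V_0)\mapsto U_0V_0$ on full-rank pairs is null.

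Put $\delta_U=\max\{\frac12-\phi_U,0\}$, $\delta_V=\max\{\frac12-\phi_V,0\}$ and $\kappa_1=\kappa_c-M\delta_U-N\delta_V$. Then $\kappa_1>\kappa$. This is the hypothesis if $\delta_U=\delta_V=0$, and if for instance $\delta_U>0$, then $\kappa_1>M\phi_U$. To a non-negative factorization of $w^0$ with $H'\le H$ non-zero components, assign
\[
\Lambda=H'\kappa_1+\delta_Un_U+\delta_Vn_V+(H-H')\kappa .
\]

\emph{Step 1: trial distributions.} Suppose that zeros occur only in factors whose prior shape is at most $1/2$. We claim that $\lambda_{vb}\le\Lambda$. Give each positive entry its own value as geometric mean, with shape $n$. Give each zero entry geometric mean $1/n$ and the prior shape. For each of the other $H-H'$ components, use the prior shapes, with geometric means $1/n$ in a factor attaining $\kappa$ and $1$ in the other factor. By \eqref{eq:KL} and \eqref{eq:J}, $K=\Lambda\log n+O(1)$ and $g=O(1/n)$, which proves the claim. In particular, $(U_0,V_0)$ gives
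\[
\lambda_{vb}\le\Lambda_0:=r\kappa_c+(H-r)\kappa .
\]

\emph{Step 2: a lower bound.} Fix a point $z$ at which $f$ is differentiable, and let $\xi_n$ minimize $\mathcal E_n(\cdot,z)$ up to $o(1)$. Then \eqref{eq:split} holds with $h=\nabla f(z)$, so $\sum_kP_{n,k}=\lambda_{vb}\log n+O(1)$. Pass to a subsequence along which all $(c_k,\alpha_k,\beta_k)$ converge, with limits of $\alpha_k,\beta_k$ in the closed simplices. Say that component $k$ \emph{survives} if $\lim c_k>0$. The limits of the survivors form a factorization of $w^0$ with $H'\ge r$ components. From now on $\Lambda$, $n_U$ and $n_V$ refer to this factorization.

For $0<t\le1$,
\[
\tfrac12\log(1+nct)-\phi\log t\ge\min\{\phi,\tfrac12\}\log(1+nc).
\]
If $t$ stays bounded away from zero, the left side is also at least $\frac12\log(1+nc)-C$. Use the latter bound for the entries of survivors that have positive limits, and the former for all other entries. Lemma~\ref{lem:cost}(a) then gives
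\begin{equation}\label{eq:sparse}
\lambda_{vb}\log n\ge\Lambda\log n+(\kappa_1-\kappa)\sum_{k\text{ not surviving}}\log(1+nc_k)-C .
\end{equation}
In particular, $\Lambda\le\Lambda_0$.

\emph{Step 3: exactly $r$ components survive.} Suppose that $H'>r$. We have
\[
\Lambda-\Lambda_0=(H'-r)(\kappa_1-\kappa)+\delta_U(n_U-rM)+\delta_V(n_V-rN).
\]
If $\delta_U=\delta_V=0$, this is positive, a contradiction. Otherwise the second alternative in \eqref{eq:size} holds. By Lemma~\ref{lem:count} and symmetry, we may assume that $n_U-rM>M-(H'+1)r$. Now
\[
\kappa_1-\kappa+\delta_UM=\tfrac M2+N\min\{\phi_V,\tfrac12\}-\kappa\ge\tfrac12\min\{M,N\}.
\]
To see this, use $\kappa\le N\phi_V$ if $\phi_V\le1/2$, and $\kappa\le M\phi_U<M/2$ otherwise. Since $\delta_U,\delta_V<1/2$, it follows that
\[
\Lambda-\Lambda_0>\tfrac12\bigl\{\min\{M,N\}-(2H'+1)r\bigr\}\ge0,
\]
again a contradiction. Hence $H'=r$.

\emph{Step 4: identification of $h$.} By (T) and the implicit function theorem, we can perturb the limiting factorization, keeping its product, so that every factor with prior shape above $1/2$ becomes strictly positive. The zero pattern of any other factor is kept. This does not change $\Lambda$, so Step 1 gives $\lambda_{vb}\le\Lambda$. Then \eqref{eq:sparse} forces $c_k=O(1/n)$ for every component that does not survive. Thus $\tilde w$ is within $O(1/n)$ of a matrix of rank $r$, and $h\in\mathcal T$.

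Let $h'\in\mathcal T$. By (T), multiplying the geometric means of the survivors by suitable factors $1+O(n^{-1/2})$ changes the limit $h$ into $h'$. Keep the shapes fixed. By \eqref{eq:J}, the bounded quantity $nJ$ changes by $o(1)$. By \eqref{eq:KL}, $K$ changes by $O((1+L)/\sqrt n)$. This is $o(1)$, because $L\le C(K+1)=O(\log n)$. Hence \eqref{eq:split} shows that $h$ minimizes $\frac12\|h\|^2-\langle z,h\rangle$ on $\mathcal T$. Therefore $\nabla f(z)=\Pi_{\mathcal T}z$ almost everywhere. Since $\dim\mathcal T=r(M+N-r)$, both formulas follow.

Finally, let $\phi_U,\phi_V>1/2$ and assume only that $\rank w^0=r$. Lemma~\ref{lem:count} is not needed in Step 3, and $\Lambda=\Lambda_0$. We have
\[
\tfrac12\log(1+nct)-\phi\log t\ge\tfrac12\log(1+nc)-(\phi-\tfrac12)\log t\qquad(0<t\le1).
\]
Using this in Step 2 shows that all $\alpha_k,\beta_k$ stay bounded away from zero. The limiting factorization is then strictly positive, so the submersion property used in Step 4 is automatic.
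\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nmf}(b)]
The function $R$ is bounded below. It is finite somewhere on $\mathcal S$, because a component of $U_0V_0$ can be split into equal parts.

Take $\tau\in\mathcal S$ with $R(\tau)<\infty$, and take $h\in\mathcal C(\tau)$ with all $t_k>0$. Replace each component with $c_k>0$ by
\[
\bigl(c_k\alpha_k+x_k/\sqrt n\bigr)\bigl(\beta_k+y_k/(c_k\sqrt n)\bigr)^T,
\]
and each component with $c_k=0$ by $t_k\alpha_k\beta_k^T/\sqrt n$. By Lemma~\ref{lem:cost}(b) and \eqref{eq:split}, there are $\xi_n$ with
\[
\mathcal E_n(\xi_n,z)=H\kappa_c\log n+R(\tau)+\tfrac12\|h\|^2-\langle z,h\rangle+o(1).
\]
Together with the inequality in Lemma~\ref{lem:cost}(b), this gives $\lambda_{vb}=H\kappa_c$. Such $h$ are dense in $\mathcal C(\tau)$, and the maximum of $\langle z,h\rangle-\frac12\|h\|^2$ over this cone is $\frac12\|\Pi_{\mathcal C(\tau)}z\|^2$. Hence $f(z)$ is at least the right side of \eqref{eq:dense}.

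Conversely, let $\xi_n$ minimize $\mathcal E_n(\cdot,z)$ up to $o(1)$, and put $\eps=n^{-1/2}$. By \eqref{eq:local}, $(\tilde w-w^0)/\eps$ converges to some $h$ along a subsequence. Lemma~\ref{lem:cost}(b) and \eqref{eq:split} give
\begin{equation}\label{eq:upper}
f(z)\le\langle z,h\rangle-\tfrac12\|h\|^2-\sum_kR(c_k,\alpha_k,\beta_k)+o(1).
\end{equation}
The triples $(c_k,\alpha_k,\beta_k)$ therefore stay in a compact set on which $R$ is finite and continuous. In particular, $\alpha_k$ and $\beta_k$ are bounded away from zero, and so is $c_k$ if $\kappa>\kappa_c$. Along a further subsequence, each component is either \emph{small}, with $c_k=O(\eps)$, or \emph{large}, with $c_k/\eps\to\infty$. Small components occur only if $\kappa=\kappa_c$.

Form $A$ from the columns $\sqrt{c_k}\,\alpha_k$, and $B$ from the rows $\sqrt{c_k}\,\beta_k^T$, of the large components. Then $AB=w^0+O(\eps)$. Let $A',B'$ be given by Lemma~\ref{lem:correct}. Each entry of $A$ and $B$, divided by $\eps^{1/2}$, tends to infinity. Hence the correction multiplies each entry by $1+o(1)$, and $A',B'$ are strictly positive.

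The components of $A'B'$, together with the triples $(0,\alpha_k,\beta_k)$ for the small components, define $\tau_n\in\mathcal S$. By continuity, $R(\tau_n)=\sum_kR(c_k,\alpha_k,\beta_k)+o(1)$. Moreover,
\[
\tilde w-w^0=(A-A')B'+A'(B-B')+\sum_{k\text{ small}}c_k\alpha_k\beta_k^T+O(\eps^{3/2}).
\]
So the distance from $h$ to $\mathcal C(\tau_n)$ tends to zero. By \eqref{eq:upper}, $f(z)$ is at most the right side of \eqref{eq:dense}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
(a) Put $d_0=H_0(M+N-H_0)$. By Theorem~\ref{thm:nmf}(a), it suffices to prove $2\lambda>d_0$ almost everywhere. Enlarging the box cannot increase $\lambda$, so we need only consider the countably many boxes with integer $B$.

Let $\mathcal A$ be a compact subset of the manifold of rank-$H_0$ matrices, with its $d_0$-dimensional volume. By Fubini's theorem,
\[
\int_{\mathcal A}\varphi\{\|UV-w\|\le\eps\}\,dw\le C\eps^{d_0}\,\varphi\{\operatorname{dist}(UV,\mathcal A)\le\eps\}.
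\]
On the last event, a fixed minor of $UV$ of order $H_0+1$ is $O(\eps)$. Since $H>H_0$, this minor is a non-zero polynomial in $(U,V)$. Its sublevel sets in the box therefore have Lebesgue measure bounded by a constant times a positive power of $\eps$. The prior density lies in $L^p$ for some $p>1$, so H\"older's inequality bounds the right side by $C\eps^{d_0+2\delta}$ for some $\delta>0$.

Apply Markov's inequality and the Borel--Cantelli lemma along $\eps=2^{-m}$. For almost every $w\in\mathcal A$, we get $\varphi\{\|UV-w\|\le\eps\}=O(\eps^{d_0+\delta})$. By \eqref{eq:volume}, $2\lambda\ge d_0+\delta$. Countably many sets $\mathcal A$ cover the manifold.

(b) Since $\kappa>\kappa_c$, only decompositions with all $c_k>0$ contribute to \eqref{eq:dense}. Their cones are linear spaces. The sublevel sets of $R$ in $\mathcal S$ are compact, so $R$ attains its minimum $R_*$.

Let $f$ be differentiable at $z$, and let $\tau_m$ be a maximizing sequence in \eqref{eq:dense}. Put $h_m=\Pi_{\mathcal C(\tau_m)}z$. The affine functions $\langle\cdot,h_m\rangle-\frac12\|h_m\|^2-R(\tau_m)$ lie below $f$, and their values at $z$ tend to $f(z)$. Hence $h_m\to\nabla f(z)$, and
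\begin{equation}\label{eq:gradlower}
\tfrac12\|\nabla f(z)\|^2\ge f(z)+R_* .
\end{equation}

Write a minimizer of $R$ as a positive factorization $w^0=U_*V_*$ in the interior of the box. Put $r=\rank w^0$, $r_1=\rank U_*$ and $r_2=H+r-r_1\le H<N$. The solutions of $U_*V=w^0$ form an affine space of dimension $(H-r_1)N$, whose generic element has rank $r_2$. Approach $V_*$ through such elements. The corresponding spaces $\mathcal C(\tau)$ have dimension
\[
\Delta=MN-(M-r_1)(N-r_2)<MN.
\]
Along a subsequence they converge to a space $\mathcal L$ of the same dimension. By \eqref{eq:dense},
\[
f(z)+R_*\ge\tfrac12\|\Pi_{\mathcal L}z\|^2\qquad\text{for all }z.
\]

This inequality is strict somewhere. Indeed, since $H>H_0$, a component $uv^T$ of $U_0V_0$ can be split as $(u/2+tx)v^T+(u/2-tx)v^T$, for any $x$ and small $t>0$. Further splitting into equal parts gives $\tau\in\mathcal S$ of finite cost with $xy^T\in\mathcal C(\tau)$ for all $y$. Thus any non-zero $z\perp\mathcal L$ has $\Pi_{\mathcal C(\tau)}z\ne0$ for some such $\tau$. The inequality is then strict at large multiples of $z$, and by continuity on an open set. Taking expectations in \eqref{eq:gradlower} gives $\mu>\Delta/2$.

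It remains to show that $\lambda\le\Delta/2$. Consider the pairs with $UV=w^0$ and $\rank U=r_1$. Such a pair is obtained by choosing an $r_1$-dimensional space containing the columns of $w^0$, then $U$ with that column space, and then $V$. These pairs form a manifold of dimension
\[
(r_1-r)(M-r_1)+r_1H+(H-r_1)N=H(M+N)-\Delta .
\]
It passes through $(U_*,V_*)$, where the prior density is positive. The $\eps$-neighborhood of a small piece of it has prior mass at least $\eps^\Delta/C$, and $\|UV-w^0\|\le C\eps$ there. By \eqref{eq:volume}, $\lambda\le\Delta/2<\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Here the inner product is a multiple of the Frobenius one. Let $z_\perp$ be the projection of $z$ onto the matrices with zero row and column sums. Let $\pi(z)$ be $z-z_\perp$ plus a best approximation of $z_\perp$ of rank at most $H-1$.

Every $h\in\mathcal C(\tau)$ is the initial velocity of a curve of matrices of rank at most $H$ that starts at the rank-one matrix $w^0$. Taking Schur complements shows that $\rank h_\perp\le H-1$. By \eqref{eq:dense} and the Eckart--Young theorem, $f(z)\le\frac12\|\pi(z)\|^2-\inf_{\mathcal S}R$.

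Replacing all $\alpha_k,\beta_k$ by uniform vectors preserves $\mathcal S$ and does not increase $R$. By continuity, $\inf_{\mathcal S}R$ is approached by uniform decompositions with all $c_k>0$. Given one, choose vectors $y_k$ with $\sum_kc_ky_k=0$ that span the row space of $\pi(z)_\perp$. Replace $\beta_k$ by $\beta_k+ty_k$. For small $t>0$, the result lies in $\mathcal S$, and its cone contains $\pi(z)$. Letting $t\to0$ gives
\[
f(z)=\tfrac12\|\pi(z)\|^2-\inf_{\mathcal S}R .
\]
Thus $\nabla f=\pi$ almost everywhere. The space of the matrices $z-z_\perp$ has dimension $M+N-1$. In orthonormal product coordinates, $Z_\perp$ is an $(M-1)\times(N-1)$ standard Gaussian matrix. The formula follows from \eqref{eq:mean}.
\end{proof}

\end{document}
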